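# Hard to Improve: Tight Approximation Thresholds for Designing LLM Watermark Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal-transport watermark for a large language model (LLM) is specified by a table with one score for each token and each value of the side information. `SimplexWater` fills this table with a code, and `HeavyWater` fills it at random. We ask how much an efficient algorithm can gain by fitting the table to a model, given as an explicit list of next-token distributions.

When the score distribution of each token is prescribed, a simplex code attains at least half of the optimal average detection gap on every model. We prove that guaranteeing any larger fraction is NP-hard, even for binary scores and next-token distributions arbitrarily close to deterministic.

Two further thresholds hold when the score distributions are free. For variance-normalized scores, on models with one token of probability $\lambda$ and a long uniform tail, the limiting approximation threshold is $\sqrt{2/(1+\lambda)}$, and i.i.d. scores attain it. For average log-evidence on arbitrary models, the threshold is one nat per token, and Gumbel sampling attains it. All hardness results are worst-case statements over models.

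## 1 Introduction

A distortion-free watermark couples each generated token $x$ with random side information $s$ without changing the token's marginal law. The detector adds up scores $f(x,s)$. Tsur et al. [1] treat the whole table $f$ as a design variable. Once $f$ is fixed, the best coupling solves an optimal transport (OT) problem, and its value above the unwatermarked mean is the *detection gap*.

Neither of their tables depends on the LLM. `SimplexWater` uses a simplex code, and `HeavyWater` uses independent random entries. Yet in a given model only certain tokens compete with each other, and a fitted table could arrange for competitors to score highly at different values of $s$. The conclusion of [1] proposes optimizing the table further, for instance by backpropagation.

**Our goal** *is to determine how much fitting can gain, and how much of that gain an efficient algorithm can guarantee.*

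We study three versions of the design problem. In each, we compare a simple watermark with an explicit upper bound, which we call the ceiling. We then show that it is NP-hard to tell whether a model admits a table near the ceiling or admits essentially no improvement on the simple watermark.

Our **main contributions** are:

- **Prescribed score distributions.** Pairwise independent rows, such as those of a simplex code, attain half of the ceiling at every next-token distribution (Theorem 1). Approximating the optimal average gap within $2-\delta$ is NP-hard, even for binary scores at arbitrarily low entropy (Theorem 2).
- **Variance-normalized scores.** On models with one token of probability $\lambda$ and a uniform tail of $t$ tokens, the approximation threshold tends to $\sqrt{2/(1+\lambda)}$ as $t\to\infty$ along powers of $6$. This holds for both the average and the worst-case gap (Proposition 1 and Theorem 3).
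- **Log-evidence.** Gumbel sampling with suitable scores is within one nat per token of optimal on every model. Getting within $1-\delta$ nats is NP-hard (Proposition 2 and Theorem 4).

### Related Works

**Optimal watermarks.** The designs in [1, 3] are optimized against all distributions that satisfy a min-entropy constraint. Li et al. [4] optimize the detector for fixed samplers, including the Gumbel watermark [2]. Lattimore [5] proves that Gumbel sampling is nearly optimal for i.i.d. models that are invariant under relabeling of the tokens. In these settings the model class is symmetric, so the question of fitting a table does not arise.

Gloaguen et al. [6] optimize the sampler for a given score distribution, He et al. [7] characterize sequence-level testing limits, and ArcMark [8] studies multi-bit capacity. We know of no earlier hardness-of-approximation result for score design.

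**Independent versus dependent scores.** The ceiling in Section 3 is the marginal-distribution bound from discrete choice theory [9]. Theorem 1 is a correlation-gap bound in the sense of [10]; see [11] for pairwise independence. Ratios for uncentered objectives do not transfer directly, because the detection gap subtracts the null mean.

Propositions 1 and 2 adapt classical arguments and serve to show that our lower bounds are tight. The first follows the Hartley–David extremal law for expected maxima [12]. The second uses the functional-representation bounds of Li and El Gamal [13] as its template.

**Hardness of approximation.** Our results are analogues of Håstad's approximation resistance [14]. The reduction builds on Feige's analysis of coverage [15] and on the use of color permutations by Feige et al. [16]. The closest predecessor of Theorem 4 is the one-nat threshold for minimum entropy set cover [17], which has no distortion-free constraint. The main new ingredient is the multiscale construction behind Theorem 2. It reaches the factor $2$, beyond the usual coverage factor $e/(e-1)$.

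## 2 Score Design Framework

Let $\mathcal X=[1:m]$ be the vocabulary and $S$ the side information. The *row* of token $x$ is the random variable $f_x=f(x,S)$, assumed integrable. A table is *finite*, with $k$ columns, if $S$ is uniform on $k$ values. Our upper bounds on performance allow $S$ to have any distribution. Logarithms are natural unless a base is shown.

Following [1], the detection gap at a next-token distribution $P$ is

$$
\Psi_f(P)=\sup\ \mathbb E f(X,S)-\sum_x P(x)\,\mathbb E f_x
=\sup\ \sum_x \operatorname{Cov}\big(f_x,\mathbf 1\{X=x\}\big). \tag{1}
$$

The supremum is over couplings of $X\sim P$ with $S$.

**Definition 1 (Model).** A *model* $\xi$ is a finitely supported distribution over next-token distributions, listed explicitly with rational entries. Its average and worst-case gaps are

$$
D_{\rm avg}(f,\xi)=\mathbb E_{P\sim\xi}\Psi_f(P),\qquad
D_{\min}(f,\xi)=\min_{P\in\operatorname{supp}\xi}\Psi_f(P).
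$$

The first is the natural objective for fitting $f$ to a training set of contexts. The second is the objective of [1], with the listed distributions in place of the full min-entropy class.

An algorithm has *ratio* $\rho$ for a class of tables if it always returns a finite rational table in the class whose objective is at least $1/\rho$ times the supremum over the class. For such a table, (1) is a linear program. Hence, if it is NP-hard to distinguish optimum at least $a$ from optimum at most $b$, no polynomial-time algorithm has ratio below $a/b$ unless $\mathsf P=\mathsf{NP}$.

**Limitations.** As in [1], the score depends only on $(x,s)$ and the side information is independent of the context. Detectors that reconstruct $P$ are outside this framework. The hard models come from reductions, and their support sizes are constant but grow rapidly as $\delta\to0$. Our results rule out general guarantees. They do not rule out empirical gains on a particular LLM.

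## 3 Prescribed Score Distributions: The Threshold Is Two

Suppose that a law $F_x$ is prescribed for every row. The null distribution of the summed score is then fixed for every text, and the designer chooses only the dependence between rows. As an input, $F_x$ is the uniform law on a list of rational numbers $(y_{x,i})_{i\in\mathbb Z_q}$, with repetitions allowed. For binary scores, this prescribes the relative weight of each codeword.

Write $\bar F_x(y)=\Pr(f_x>y)$ and define the ceiling

$$
U(P)=\sum_x\int_{\mathbb R}\Big(\min\{\bar F_x(y),P(x)\}-P(x)\bar F_x(y)\Big)\,dy .
$$

**Theorem 1 (Pairwise Independence Attains Half).** *For every $P$, every table with row laws $(F_x)$ satisfies $\Psi_f(P)\le U(P)$. If the table is finite and its rows are pairwise independent, then*

$$
\Psi_f(P)\ge \tfrac12\,U(P).
$$

The proof is in Appendix A.1.

**A simplex table.** Let $d=\lceil\log_2(m+1)\rceil$, and let $\mathsf{bin}(x)\in\{0,1\}^d\setminus\{0\}$ be the binary expansion of $x$. For $s$ uniform on $\mathbb Z_q^d$, put

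$$
f(x,s)=y_{x,\ \langle \mathsf{bin}(x),s\rangle \bmod q}. \tag{2}
$$

Two distinct nonzero binary vectors have a $2\times2$ minor equal to $\pm1$, so these rows are pairwise independent. For fixed $q$ the table has polynomial size. It achieves ratio $2$ without reading the model.

For prime powers $q$, one may instead assign pairwise linearly independent vectors over $\mathbb F_q$ to the tokens, which needs fewer than $q^2m$ columns. This gives a guarantee for a version of $q$-ary `SimplexWater`, for which [1, Appendix C.3] has none.

Our main result is that no efficient algorithm has a better ratio.

**Theorem 2 (Hardness at Low Entropy).** *Fix $\delta>0$ and $\lambda<1$. There is a constant $q$ for which the following holds. Consider inputs consisting of Bernoulli row laws, with token-dependent means in $q^{-1}\mathbb Z$, and a model in which every $P$ has $\max_xP(x)\ge\lambda$. It is NP-hard to distinguish between:*

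- **Yes:** *some table with these row laws and $q$ columns has $\Psi_f(P)=U(P)>0$ for every $P\in\operatorname{supp}\xi$.*
- **No:** *every table with these row laws has $D_{\rm avg}(f,\xi)\le(\frac12+\delta)\,\mathbb E_\xi U(P)$.*

*Consequently, unless $\mathsf P=\mathsf{NP}$, the best ratio for $D_{\rm avg}$ that is achievable in polynomial time for every fixed $q$ is exactly $2$.*

The proof is in Appendix A.3. We describe its idea here. Call a token *green* if it scores $1$ and *red* otherwise. Each distribution has a head token of probability $1-\varepsilon$ and many light tail tokens. The sampler can leave the head only with probability $\varepsilon$. It gains either by leaving a red head or by moving to a green tail token. A proper coloring of an underlying graph makes these two opportunities coincide, which doubles the gap.

One value of $\varepsilon$ would not suffice. Without knowing any coloring, a table could turn all heads red on one event of probability $\varepsilon$ and concentrate all green tail tokens on that event. We therefore share the tail tokens among many geometrically spaced values of $\varepsilon$. Their green mass cannot be concentrated at all these scales at once.

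## 4 Beyond Prescribed Distributions

We now let the designer choose the row laws as well.

**Variance-normalized scores.** `HeavyWater` standardizes each row. Accordingly, let $\mathcal F_{\rm std}$ be the class of tables whose rows have mean zero and variance at most one.

**Definition 2 (Flat-Tail Model).** For rational $\lambda\in[0,1)$, a *$(\lambda,t)$-model* is supported on distributions $\lambda\delta_{x_0}+(1-\lambda)\mathsf{Unif}(T)$ with $|T|=t$ and $x_0\notin T$.

For $\lambda\ge\frac12$ these distributions are low-entropy in the sense of [1]. Set

$$
\kappa_+=\sqrt{1-\lambda},\qquad \kappa_-=\sqrt{(1-\lambda^2)/2}.
$$

**Proposition 1 (I.i.d. Scores).** *Fix $\lambda$ and $\delta>0$, and let $t$ be sufficiently large. On every $(\lambda,t)$-model:*

1. *Every $f\in\mathcal F_{\rm std}$ has $D_{\rm avg}(f,\xi)\le(\kappa_++\delta)\sqrt t$.*
2. *A table in $\mathcal F_{\rm std}$ with i.i.d. rows, whose law depends only on $(\lambda,t)$, has $D_{\min}(f,\xi)\ge(\kappa_--\delta)\sqrt t$. So does a finite rational table in $\mathcal F_{\rm std}$ that is computable in time polynomial in $m$ for fixed $t$.*

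**Theorem 3 (Hardness for Normalized Scores).** *Fix $\lambda$ and $\delta>0$, and let $t$ be a sufficiently large power of $6$. Given a $(\lambda,t)$-model, it is NP-hard to distinguish between:*

- **Yes:** *some finite $f\in\mathcal F_{\rm std}$ has $D_{\min}(f,\xi)\ge(\kappa_+-\delta)\sqrt t$.*
- **No:** *every $f\in\mathcal F_{\rm std}$ has $D_{\rm avg}(f,\xi)\le(\kappa_-+\delta)\sqrt t$.*

Both statements are proved in Appendix A.4. For either objective, the limiting threshold is $\kappa_+/\kappa_-=\sqrt{2/(1+\lambda)}$. The No case covers every choice of tails, of dependence between rows, and of side information.

**Log-evidence.** A large gap does not by itself give a small $p$-value. Let $\mathcal F_{\rm ev}$ be the class of tables with $\mathbb E e^{f_x}\le1$ for all $x$. With fresh side information for each token, Markov's inequality makes $\exp(-\sum_i f(x_i,s_i))$ a valid $p$-value. The expected log-evidence per token is

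$$
\Lambda(f,\xi)=\mathbb E_{P\sim\xi}\ \sup\ \mathbb E f(X,S),
$$

with the supremum as in (1).

Draw $P\sim\xi$ and then $X\sim P$. Let $\bar p_x=\Pr(X=x)$, and let $R_x$ have the law of $P(x)$ given $X=x$. Let $Z$ be independent and uniform on $(0,1)$, and let $h$ denote differential entropy. The ceiling is now

$$
U_{\rm ev}(\xi)=-\sum_{x:\ \bar p_x>0}\bar p_x\,h(R_xZ).
$$

Each $R_xZ$ has a step-function density, so this is an explicit finite sum.

**Proposition 2 (Gumbel Is Within One Nat).** *On every model, every $f\in\mathcal F_{\rm ev}$ has $\Lambda(f,\xi)\le U_{\rm ev}(\xi)$. Gumbel sampling, with explicit token-dependent scores in $\mathcal F_{\rm ev}$, attains at least $U_{\rm ev}(\xi)-1$.*

**Theorem 4 (Hardness for Log-Evidence).** *For every $\delta\in(0,\frac12)$, given a model, it is NP-hard to distinguish between:*

- **Yes:** *some finite $f\in\mathcal F_{\rm ev}$ has $\Lambda(f,\xi)\ge U_{\rm ev}(\xi)-\delta$.*
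- **No:** *every $f\in\mathcal F_{\rm ev}$ has $\Lambda(f,\xi)\le U_{\rm ev}(\xi)-1+\delta$.*

The proofs are in Appendix A.5. The hard models here consist of uniform distributions, so Theorem 4 is not a low-entropy result.

## 5 Conclusion

With row laws held fixed, fitting a table to a model can at most double the detection gap of a simplex code. Some low-entropy models allow essentially this full gain, but no efficient method can guarantee any fixed part of it unless $\mathsf P=\mathsf{NP}$. Analogous conclusions hold for i.i.d. normalized scores on flat-tail models and for Gumbel sampling under log-evidence.

We have not determined the threshold for normalized scores on arbitrary models, for binary scores with free weights, or for $D_{\min}$ with prescribed row laws.

## References

[1] D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, R. Chen, H. Permuter, S. Vithana, F. P. Calmon. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. arXiv:2506.06409.

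[2] S. Aaronson. Watermarking of large language models. Simons Institute talk, 2023.

[3] D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, H. Permuter, F. P. Calmon. Optimized couplings for watermarking large language models. arXiv:2505.08878.

[4] X. Li, F. Ruan, H. Wang, Q. Long, W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. arXiv:2404.01245.

[5] T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017.

[6] T. Gloaguen, R. Staab, N. Jovanović, M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754.

[7] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.

[8] A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.

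[9] K. Natarajan, M. Song, C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 2009.

[10] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[11] A. Gupta, J. Hu, G. Kehne, R. Levin. Pairwise-independent contention resolution. arXiv:2406.15876.

[12] H. O. Hartley, H. A. David. Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics*, 1954.

[13] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

[14] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

[15] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[16] U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 2002.

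[17] J. Cardinal, S. Fiorini, G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 2008.

[18] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 1994.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $E_1,\dots,E_m$ be pairwise independent events with probabilities $c_i$, and let $p$ be a probability vector. Then*

$$
2\Pr\Big(\bigcup_iE_i\Big)\ge\sum_i\min\{c_i,p_i\}+\sum_ic_ip_i .
$$

*Proof.* Order the events so that $c_1\ge\dots\ge c_m$. Put $r_0=0$, $r_i=\min\{1,c_1+\dots+c_i\}$ and $d_i=r_i-r_{i-1}\le c_i$. Pairwise independence and a union bound give

$$
\Pr\Big(E_i\setminus\bigcup_{j<i}E_j\Big)\ge c_i(1-r_{i-1}).
$$

Moreover,

$$
2c_i(1-r_{i-1})=c_id_i+c_i(2-r_{i-1}-r_i)\ge c_id_i+(1-r_{i-1})^2-(1-r_i)^2 .
$$

Summing over $i$ yields

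$$
2\Pr\Big(\bigcup_iE_i\Big)\ge\sum_ic_id_i+1-(1-r_m)^2. \tag{A.1}
$$

Let $w_i=\min\{c_i,p_i\}$ and $w=\sum_iw_i$. We have $w_1+\dots+w_i\le r_i$ for every $i$. Since $(c_i)$ is nonincreasing and nonnegative, summation by parts gives $\sum_ic_iw_i\le\sum_ic_id_i$. Also $\sum_ic_i(p_i-w_i)\le c_1(1-w)$. Hence

$$
w+\sum_ic_ip_i\le\sum_ic_id_i+1-(1-c_1)(1-w).
$$

Both $c_1$ and $w$ are at most $r_m$, so this is at most the right side of (A.1). ∎

**Upper bound.** Under any coupling,

$$
\operatorname{Cov}(f_x,\mathbf 1\{X=x\})=\int_{\mathbb R}\big(\Pr(f_x>y,\ X=x)-P(x)\bar F_x(y)\big)\,dy .
$$

The joint probability is at most $\min\{\bar F_x(y),P(x)\}$. Summing over $x$ gives $\Psi_f(P)\le U(P)$.

**Lower bound.** By linear programming duality,

$$
\sup\ \mathbb Ef(X,S)=\inf_{\alpha\in\mathbb R^m}\Big\{\sum_xP(x)\alpha_x+\mathbb E\max_x(f_x-\alpha_x)\Big\}.
$$

Fix $\alpha$. A common shift of its entries leaves the expression unchanged, so assume $f_x-\alpha_x\ge0$ for all $x$. Put $c_x(y)=\bar F_x(y+\alpha_x)$. Applying Lemma 1 at each level $y\ge0$ gives

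$$
\begin{aligned}
\mathbb E\max_x(f_x-\alpha_x)
&\ge\sum_x\int_0^\infty\Big(P(x)c_x(y)+\tfrac12\big[\min\{c_x(y),P(x)\}-P(x)c_x(y)\big]\Big)dy\\
&=\sum_xP(x)(\mathbb Ef_x-\alpha_x)+\tfrac12U(P).
\end{aligned}
$$

The last step uses that the bracket vanishes for $y<0$. Substituting into the dual proves the claim. ∎

### A.2 The Common Reduction

We use two published theorems.

- **Gap 3-coloring [18].** For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs (*Yes graphs*) from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic (*No graphs*).
- **Parallel repetition [19].** If a two-player one-round game has value at most $1-\eta$, its $\ell$-fold parallel repetition has value at most $c^\ell$. Here $c<1$ depends only on $\eta>0$ and the sizes of the answer sets.

Let $G=(V,E)$ be a graph without isolated vertices. Choose a uniform edge and a uniform endpoint of it. The first player receives the edge and answers with one of the six proper 3-colorings of its endpoints. The second receives the endpoint and answers with a color. They win if they agree on that endpoint. For a No graph the value is at most $1-\gamma/2$.

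Repeat this game $\ell$ times in parallel. The questions are $u\in E^\ell$ and $v\in V^\ell$. The first player has $t=6^\ell$ possible answers $a$. Each restricts to an element $a|_v$ of $\mathcal B=[1:3]^\ell$, and each $b\in\mathcal B$ is the restriction of exactly $2^\ell$ answers. For a No graph the value is at most $\omega=c^\ell$.

**Tail tokens.** Create a token $(u,a)$ for every question $u$ and every answer $a$ to it. For $B\subseteq\mathcal B$, define a random set $T(v,B)$ as follows. Independently for each $b\in B$, draw $u_b$ from the law of $u$ given $v$, and set

$$
T(v,B)=\bigcup_{b\in B}\{(u_b,a):a|_v=b\}.
$$

The union is disjoint, so $|T(v,B)|=2^\ell|B|$. For fixed $\ell$, all outcomes and their probabilities can be listed in polynomial time.

**Yes graphs.** Let $\chi$ be a proper coloring. Draw a uniform $\ell$-tuple $\sigma$ of permutations of the three colors, and use the coloring $\sigma_i\circ\chi$ in coordinate $i$. This defines answers $a_\sigma(u)$ and $b_\sigma(v)$ that always agree, each uniformly distributed on its answer set. Call $(u,a)$ *planted* if $a=a_\sigma(u)$. We obtain the following property.

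> **(Y)** Each tail token is planted with probability $1/t$. Every outcome of $T(v,B)$ contains exactly one planted token if $b_\sigma(v)\in B$, and none otherwise.

**No graphs.** Let $\mathcal G(S)$ be any random set of tail tokens, with $S$ independent of the choices of questions and sets above. Define

$$
\mathcal G_u(s)=\{a:(u,a)\in\mathcal G(s)\},\qquad n=\mathbb E|\mathcal G_u(S)|,
$$

$$
\pi_b(s,v)=\Pr_{u\mid v}\big(\exists a\in\mathcal G_u(s):a|_v=b\big),\qquad
\mu=\sum_b\pi_b,\qquad \pi^*=\max_b\pi_b .
$$

**Lemma 2.** *For a No graph, $\mathbb E\mu\le n$ and $\mathbb E\pi^*\le2\sqrt{\omega n}$.*

*Proof.* Each answer $a$ has only one restriction to $v$, which gives the first bound.

For the second, fix $s$ and $L>0$. Let the first player answer with a uniform element of $\mathcal G_u(s)$, or arbitrarily if that set is empty. Let the second player answer with a maximizer of $\pi_b(s,v)$. They win with probability at least

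$$
L^{-1}\big(\mathbb E_v\pi^*-\Pr_u(|\mathcal G_u(s)|>L)\big),
$$

and this is at most $\omega$. Markov's inequality and averaging over $s$ give $\mathbb E\pi^*\le L\omega+n/L$. Optimize over $L$. ∎

**Lemma 3.** *For a No graph,*

$$
\Pr\big(T(v,\mathcal B)\cap\mathcal G(S)\ne\emptyset\big)\le\min\big\{n,\ 1-e^{-n}+\sqrt{\omega n}\big\}.
$$

*Proof.* Given $(s,v)$, the probability equals $1-\prod_b(1-\pi_b)\le\mu$. This gives the first bound. Replacing the factors of the product one at a time, and using $0\le e^{-z}-1+z\le z^2/2$ for $z\ge0$, we get

$$
e^{-\mu}-\prod_b(1-\pi_b)\le\sum_b\frac{\pi_b^2}{2}\,e^{-(\mu-\pi_b)}\le\frac{\pi^*}{2}\,\mu e^{1-\mu}\le\frac{\pi^*}{2}.
$$

Take expectations, and apply Jensen's inequality and Lemma 2. ∎

### A.3 Proof of Theorem 2

**Parameters.** Choose the following constants in order.

1. Take $\theta\in(0,1)$ with $(1+4\theta)/(2-2\theta)\le\frac12+\delta$.
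2. Let $J=\lceil 3/(2\theta^2)\rceil$.
3. Take an integer $j_0\ge1$ with $3^{-j_0}\le\min\{\theta,1-\lambda\}$, and put $\varepsilon_j=3^{-j_0-j}$ for $j\in[1:J]$.
4. Take $\ell\ge j_0+J$ so large that $2\sqrt\omega\le\theta^2\varepsilon_J$.

Set $q=t=6^\ell$. Note that $1/t\le\theta$.

**The instance.** Every tail token has row law $\mathsf{Ber}(1/t)$. For each $v$, each $j$, and each $B\subseteq\mathcal B$ of size $\varepsilon_j3^\ell$, add a head token $(v,B)$ with row law $\mathsf{Ber}(1-\varepsilon_j)$.

To sample from $\xi$, choose $j$ with probability proportional to $1/\varepsilon_j$. Independently choose $v$ as in the game, and then a uniform set $B$ of size $\varepsilon_j3^\ell$. Draw $T=T(v,B)$ and output

$$
P=(1-\varepsilon_j)\,\delta_{(v,B)}+\frac1t\sum_{x\in T}\delta_x .
$$

Since $|T|=\varepsilon_jt$, this is a probability distribution. Its largest entry is at least $\lambda$, and the instance has polynomial size. Every token in the support of $P$ has row law $\mathsf{Ber}(P(x))$. Therefore

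$$
U(P)=\sum_xP(x)(1-P(x))=\varepsilon_j\Big(2-\varepsilon_j-\frac1t\Big)\ge(2-2\theta)\,\varepsilon_j. \tag{A.2}
$$

**Yes case.** Take $S=\sigma$, which has $q$ values. Make a tail token green when it is planted, and make the head $(v,B)$ green when $b_\sigma(v)\notin B$. These rows have the prescribed laws.

By (Y), the support of each $P$ always contains exactly one green token. That token equals $x$ with probability $P(x)$, so outputting it is a valid coupling. Its score is always $1$. Hence $\Psi_f(P)=1-\sum_xP(x)^2=U(P)$.

**No case.** Take any table with the prescribed laws, and let $\mathcal G(S)$ be its set of green tail tokens. Then $n=1$.

Let $\mathcal E$ be the event that the head is red and $T$ contains a green token. Under any coupling, the emitted score is at most the head's score plus $\mathbf 1_{\mathcal E}$. The null mean is at least $(1-\varepsilon_j)^2$. Writing $\mathbb E_j$ and $\Pr_j$ for conditioning on $j$, we get

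$$
\mathbb E_j\Psi_f(P)\le(1-\varepsilon_j)-(1-\varepsilon_j)^2+{\Pr}_j(\mathcal E)\le\varepsilon_j+{\Pr}_j(\mathcal E). \tag{A.3}
$$

Given $(S,v,B)$, the head's color is determined, and $T$ contains a green token with probability at most $N=\sum_{b\in B}\pi_b$. The head is red with probability $\varepsilon_j$. Splitting according to whether $N\le2\theta$ gives

$$
{\Pr}_j(\mathcal E)\le2\theta\varepsilon_j+{\Pr}_j(N>2\theta). \tag{A.4}
$$

Given $(S,v)$, the indicators $\mathbf 1\{b\in B\}$ have mean $\varepsilon_j$ and nonpositive pairwise covariances. Thus $N$ has conditional mean $\varepsilon_j\mu$ and conditional variance at most $\varepsilon_j\sum_b\pi_b^2\le\varepsilon_j\mu\pi^*$. When $\varepsilon_j\mu\le\theta$, Chebyshev's inequality bounds the conditional probability of $N>2\theta$ by $\pi^*/\theta$. By Lemma 2,

$$
{\Pr}_j(N>2\theta)\le\Pr(\varepsilon_j\mu>\theta)+\frac{2\sqrt\omega}{\theta}. \tag{A.5}
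$$

The variable $\mu=\mu(S,v)$ is the same at every scale, and the numbers $1/\varepsilon_j$ form a geometric progression with ratio $3$. Hence, pointwise,

$$
\sum_{j=1}^J\frac1{\varepsilon_j}\,\mathbf 1\Big\{\frac1{\varepsilon_j}<\frac\mu\theta\Big\}\le\frac{3\mu}{2\theta}. \tag{A.6}
$$

Combining (A.3)–(A.6) with $\mathbb E\mu\le1$ gives

$$
\frac1J\sum_{j=1}^J\frac{\mathbb E_j\Psi_f(P)}{\varepsilon_j}
\le1+2\theta+\frac{3}{2\theta J}+\frac{2\sqrt\omega}{\theta\varepsilon_J}
\le1+4\theta .
$$

Scale $j$ has weight proportional to $1/\varepsilon_j$. Together with (A.2), this yields

$$
\frac{D_{\rm avg}(f,\xi)}{\mathbb E_\xi U(P)}\le\frac{1+4\theta}{2-2\theta}\le\frac12+\delta .
$$

The matching algorithm is (2). ∎

### A.4 Proofs of Proposition 1 and Theorem 3

Throughout, $p=(1-\lambda)/t$.

**Proof of Proposition 1.** By Cauchy–Schwarz, the covariance of token $x$ in (1) is at most $\sqrt{P(x)(1-P(x))}$. The head contributes at most $\frac12$ and the tail at most $t\sqrt p=\kappa_+\sqrt t$. This proves part 1.

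For part 2, let $(Z_x)$ be i.i.d. uniform on $(0,1)$. Output the maximizer of $Z_x$ over $T$ if $(\max_{x\in T}Z_x)^t>\lambda$, and output the head otherwise. The output has law $P$. For $x\in T$,

$$
\Pr(X=x\mid Z_x=z)=g(z):=z^{t-1}\mathbf 1\{z^t>\lambda\}.
$$

The variable $g(Z_x)$ has mean $p$ and variance

$$
\nu^2=\frac{1-\lambda^{2-1/t}}{2t-1}-p^2 .
$$

Take $f_x=(g(Z_x)-p)/\nu$ for every token. Each tail token contributes $\nu$ to (1). The head contributes zero, since its row is independent of $X$. Thus $\Psi_f(P)\ge t\nu$, and $t\nu^2\to\kappa_-^2$ as $t\to\infty$.

To obtain a finite table, approximate $(g-p)/\nu$ in $L^2$ by a rational-valued step function on $2^r$ equal intervals, with mean zero and variance at most one. The gap changes by at most $t+1$ times the $L^1$ error, so a constant $r$ suffices.

The gap depends only on the joint law of the at most $t+1$ rows in the support of $P$. We may therefore use $(t+1)$-wise independent inputs. Evaluate a uniform polynomial of degree at most $t$ at $m$ distinct points of the smallest binary field of size at least $\max\{m,2^r\}$, and keep $r$ bits of each value. The resulting table has $O(m^{t+1})$ columns. ∎

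**Proof of Theorem 3.** Add one head token $x_0$ to the tail tokens. Let $\xi$ be the law of $\lambda\delta_{x_0}+(1-\lambda)\mathsf{Unif}(T)$ with $T=T(v,\mathcal B)$. This is a $(\lambda,t)$-model.

*Yes case.* Let $S=(\sigma,\beta)$, where $\beta\sim\mathsf{Ber}(1-\lambda)$ is independent of $\sigma$. Since $\lambda$ is rational, finitely many equally likely columns suffice. Give the head score zero. For a tail token, set

$$
f_x=\frac{\mathbf 1\{\beta=1,\ x\text{ planted}\}-p}{\sqrt{p(1-p)}} .
$$

Output the planted token of $T$ when $\beta=1$, and the head otherwise. By (Y), this is a valid coupling. Its gap is $t\sqrt{p(1-p)}=\kappa_+\sqrt{t(1-p)}$, which is at least $(\kappa_+-\delta)\sqrt t$ for large $t$.

*No case.* Fix $f\in\mathcal F_{\rm std}$. For $y>0$, apply Lemma 3 to the set of tail tokens with $f_x>y\sqrt t$. Write $n(y)$ for the corresponding value of $n$, and $H(y)$ for the probability that $T$ meets this set. The function $n$ is nonincreasing, and the variance constraint gives

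$$
\int_0^\infty2y\,n(y)\,dy\le1,\qquad\text{so that}\qquad n(y)\le y^{-2}.
$$

By Lemma 3,

$$
H(y)\le1-e^{-n(y)}+\min\{1,\ \sqrt\omega/y,\ y^{-2}\}.
$$

The last term has integral $\eta=\sqrt\omega\,(2+\ln(1/\omega))$ over $(0,\infty)$.

For any $\tau\ge0$ and any coupling,

$$
f(X,S)\,\mathbf 1\{X\in T\}\le\tau\sqrt t\,\mathbf 1\{X\in T\}+\big(\max_{x\in T}f_x-\tau\sqrt t\big)_+ .
$$

The head contributes at most $\frac12$, as before. Averaging over the model gives

$$
\frac{D_{\rm avg}(f,\xi)}{\sqrt t}\le\frac1{2\sqrt t}+\eta+(1-\lambda)\tau+\int_\tau^\infty\big(1-e^{-n(y)}\big)\,dy. \tag{A.7}
$$

For $z>0$, let $Q(z)$ be the length of the interval $\{y>0:n(y)>z\}$. The function $Q$ is nonincreasing, and Tonelli's theorem gives

$$
\int_0^\infty Q(z)^2\,dz\le1,\qquad
\int_\tau^\infty\big(1-e^{-n(y)}\big)\,dy=\int_0^\infty e^{-z}\,(Q(z)-\tau)_+\,dz .
$$

Choose $z_0=\ln(1/\lambda)$ and $\tau=Q(z_0)$, with $z_0=\infty$ and $\tau=0$ if $\lambda=0$. Since $\int_0^{z_0}e^{-z}dz=1-\lambda$, the last two terms of (A.7) sum to

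$$
\int_0^{z_0}e^{-z}Q(z)\,dz\le\Big(\int_0^{z_0}e^{-2z}\,dz\Big)^{1/2}=\kappa_- .
$$

The first two terms tend to zero as $\ell\to\infty$. ∎

### A.5 Proofs of Proposition 2 and Theorem 4

**Proof of Proposition 2.** Fix $x$ with $\bar p_x>0$, and write $R=R_x$. Let $g$ be the nonincreasing function on $(0,1)$ for which $g(Z)$ has the law of $f_x$. For any choice of couplings,

$$
\mathbb E\big[f_x\mathbf 1\{X=x\}\big]\le\mathbb E_\xi\int_0^{P(x)}g(z)\,dz=\bar p_x\,\mathbb E g(RZ).
$$

If $\psi$ is the density of $RZ$, Jensen's inequality gives

$$
\mathbb E\big[g(RZ)-\ln\psi(RZ)\big]\le\ln\int_0^1e^{g(z)}\,dz\le0 .
$$

Hence $\mathbb Eg(RZ)\le-h(RZ)$. Summing over $x$ proves the upper bound.

Gumbel sampling draws i.i.d. standard exponentials $(W_x)$ and outputs $X=\arg\min_xW_x/P(x)$. Given $P$, the minimum is standard exponential and independent of $X$. Given $X=x$, the variable $W_x$ therefore has the law of $RW$, with $W$ an independent standard exponential. Its density is $\varphi_x(w)=\mathbb E[R^{-1}e^{-w/R}]$. Set

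$$
f_x=\ln\varphi_x(W_x)+W_x ,
$$

and set $f_x=0$ for tokens with $\bar p_x=0$. Then $\mathbb Ee^{f_x}=1$ and $\mathbb E[f_x\mid X=x]\ge-h(RW)$.

It remains to compare the two entropies. We have

$$
h(RW)=I(R;RW)+\mathbb E\ln R+1,\qquad h(RZ)=I(R;RZ)+\mathbb E\ln R .
$$

The variable $W$ has the law of $Z\Gamma$, where $\Gamma$ is an independent $\mathsf{Gamma}(2,1)$ variable. Data processing gives $I(R;RW)\le I(R;RZ)$. Thus $h(RW)\le h(RZ)+1$, and averaging over $x$ finishes the proof. ∎

**Proof of Theorem 4.** Use the model of Theorem 3 with $\lambda=0$. Every $R_x$ equals $1/t$, so $U_{\rm ev}(\xi)=\ln t$.

*Yes case.* For $\zeta\in(0,1)$, give planted tokens the score $\ln(t-(t-1)\zeta)$ and other tail tokens the score $\ln\zeta$. Then $\mathbb Ee^{f_x}=1$. By (Y), outputting the planted token is a valid coupling. Its score tends to $\ln t$ as $\zeta\to0$.

*No case.* Fix $f\in\mathcal F_{\rm ev}$. For $y\in\mathbb R$, apply Lemma 3 to the set of tail tokens with $f_x>\ln t+y$, and define $n(y)$ and $H(y)$ as in Appendix A.4. The constraint on the rows gives

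$$
\int_{\mathbb R}e^y\,n(y)\,dy\le1,\qquad n(y)\le e^{-y}.
$$

Hence $H(y)\le1-e^{-n(y)}+\sqrt\omega\,e^{-y/2}$. Maximizing $1-e^{-n}-e^yn$ over $n\ge0$ shows that

$$
1-e^{-n}\le e^yn+(1-e^y+ye^y)\,\mathbf 1\{y<0\}.
$$

The emitted score is at most $\max_{x\in T}f_x$. For every $K>0$, it follows that

$$
\begin{aligned}
\Lambda(f,\xi)-\ln t
&\le-K+\int_{-K}^\infty H(y)\,dy\\
&\le-K+1+\int_{-K}^0(1-e^y+ye^y)\,dy+2\sqrt\omega\,e^{K/2}\\
&=-1+(K+2)e^{-K}+2\sqrt\omega\,e^{K/2}.
\end{aligned}
$$

Choose first $K$ and then $\ell$ so that the last two terms sum to at most $\delta$. ∎
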